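# Private Learning with Two Servers and a Quantum Link

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted curator can privately learn a class of $d$ hypotheses from $O(\log d)$ samples. Two non-colluding servers are known to approach this only under computational assumptions or with outside help. We show that a quantum link between the servers is enough. Our protocol selects among $d$ candidates with error $\alpha$ from $O(\log(d/\alpha)/(\alpha\sqrt{\varepsilon\delta}))$ samples. It is $(\varepsilon,\delta)$-differentially private against a malicious, computationally unbounded server that colludes with all other data holders. A lower bound for all interactive quantum protocols determines the sample complexity of selection up to logarithmic factors. With $n$ samples and $\delta=n^{-c}$, $1<c<2$, the two servers can simulate a trusted curator on i.i.d. data with polynomial sample overhead, which classical servers cannot do. For $\delta=o(n^{-2})$, quantum servers cannot do so either.

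## 1 Introduction

Differentially private learning is most accurate when a single curator holds all the data. The curator can select the best of $d$ candidates at a cost of $O(\log d)$ samples [MT07], and can therefore learn any finite class [KLN+11]. Data holders, however, may not trust any single organization. A common alternative splits each record between two servers that do not collude [CB17, HKJ20, Ste20]. Such servers can compute noisy sums without computational assumptions, but selection through noisy sums costs $\Omega(\sqrt d)$ samples [AFN+26].

The known ways around this cost add an assumption. The servers can compute a maximum using cryptography [Ste20], or with a third server and an honest majority [DKN+23]. Cheu and Yan [CY23] rule out non-interactive protocols against unbounded adversaries, and their bound leaves interactive protocols open. The question is whether two servers on their own can learn as well as a curator when one of them is malicious and unbounded.

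Quantum communication is a natural resource to try, although it cannot provide general secure two-party computation [Lo97]. The nearest result is due to Alabi and Khabiboulline [AK26], who obtain a quantum advantage for private two-party Hamming distance when the parties behave honestly. Their protocol is not private against arbitrary strategies, and they leave open whether quantum communication improves accuracy in that setting.

In this paper we settle the question for selection and learning. The answer depends on $\delta$. One usually requires $\delta=o(1/n)$, which forbids publishing a random record. We find that the threshold for quantum servers lies at $\delta\approx1/n^2$.

**Main contributions.** We give a two-server protocol which is

- **Unconditionally private:** it tolerates any quantum strategy of one server and all other data holders, with no setup (Theorem 2).
- **Sample-efficient:** selection and agnostic learning need a number of samples logarithmic in $d$ (Corollary 1).
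- **Universal:** on i.i.d. data from a finite domain $\mathcal X$, it simulates a private $k$-sample curator from $\mathrm{poly}(k,\log|\mathcal X|)/\sqrt{\varepsilon\delta}$ samples (Theorem 3).
- **Optimal:** for selection, no interactive quantum protocol beats both ours and noisy sums by more than logarithmic factors (Theorem 4 and Corollary 2).

For agnostic learning of $D$-bit parities at constant $\alpha\le1/4$ and constant $\varepsilon$, the sample complexities are as follows.

| | Curator | Two classical servers | Two quantum servers |
|---|---|---|---|
| $\delta=n^{-c}$, $1<c<2$ | $O(D)$ | $\Omega(2^{D/2})$ | $O(D^{2/(2-c)})$ |
| $\delta=o(n^{-2})$ | $O(D)$ | $\Omega(2^{D/2})$ | $\Omega(2^{D/2})$ |

## 2 Problem setup, privacy, and accuracy

There are two servers, **S1** and **S2**, and $n$ data holders, called workers. Worker $i$ has a record $x_i$ in a finite set $\mathcal X$. Throughout, $\varepsilon,\delta,\alpha\in(0,1]$ and $\beta\in(0,1/2]$.

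**Protocols.** The parties start with no shared randomness or entanglement. They follow a fixed finite schedule of local quantum operations and private messages on finite-dimensional registers. A classical message is one that an honest receiver measures on arrival. The output is a classical register of S1. In our protocol the workers are classical and speak once. Our lower bound allows all parties to be quantum and to interact freely.

**Security model.** An adversary picks one worker $i$ and one server to remain honest, and controls everyone else. It may apply any quantum operations, and it is given the output. Let $\rho_x$ be its final state when $x_i=x$. A protocol is *$(\varepsilon,\delta)$-private* if for every adversary, all $x,x'$, and every operator $0\preceq E\preceq I$,
$$\operatorname{Tr}(E\rho_x)\le e^\varepsilon\operatorname{Tr}(E\rho_{x'})+\delta .$$
This is the multi-central model of [Ste20] with an unbounded quantum adversary. As in that model, accuracy is required only when everyone is honest.

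**Selection.** Given $q_1,\dots,q_d:\mathcal X\to\{0,1\}$ and public offsets $w_j\in\{0,\dots,n\}$, the score of candidate $j$ is $c_j=w_j+\sum_iq_j(x_i)$. An index $j$ has *error at most $\alpha$* if $c_j\ge\max_lc_l-\alpha n$. The offsets are zero unless stated otherwise.

**Fidelity.** We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Appendix B lists the standard facts (F1)–(F4) that we use.

## 3 Private selection protocol: two-server model

The workers secret-share their contributions to the scores. The servers then go through a public list of guesses for their two shares, starting with guesses that correspond to high scores. For each guess they pass a qubit back and forth. Each server measures it strongly if its own share is near the guess, and weakly otherwise. An alarm is likely only if both measure strongly, and the first alarm ends the search.

### 3.1 Testing one guess

Fix a small angle $\theta$ and let $|v\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. S1 uses the projector $\Pi_1=I-|0\rangle\langle0|$, and S2 uses $\Pi_2=I-|v\rangle\langle v|$. The *weak measurement* with projector $\Pi$ and parameter $t\ge0$ has Kraus operators
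$$I-\Pi+\tanh(t)\,\Pi\quad\text{(quiet)},\qquad \operatorname{sech}(t)\,\Pi\quad\text{(alarm)}.$$
It is projective at $t=0$ and tends to the identity as $t\to\infty$.

> **Algorithm 1: Probe**$(t_1,t_2)$
>
> S1 prepares a fresh qubit in state $|0\rangle$. Repeat $r$ times, stopping at the first alarm:
> 1. S1 measures the qubit with $(\Pi_1,t_1)$ and sends the outcome and the qubit to S2.
> 2. S2 measures the qubit with $(\Pi_2,t_2)$ and sends the outcome and the qubit to S1.

### 3.2 Selection

The protocol has a privacy parameter $\kappa\in(0,1]$. The other parameters are
$$g=\lfloor\alpha n/6\rfloor,\qquad L=\lceil24/\alpha\rceil,\qquad R=2Lg,\qquad M=2L(L+1)d,$$
$$\sin^2\theta=\frac{\beta}{3M},\qquad r=\Big\lceil\frac{3M}{\beta}\ln\frac3\beta\Big\rceil,\qquad \tau=\frac12\ln\frac{12Mr}{\beta}=O\Big(\log\frac d{\alpha\beta}\Big).$$
We assume $\alpha n\ge6$. Then $g\ge\alpha n/12$, so all scores lie in $[0,2n]\subseteq[0,Lg]$. For $y\in\mathbb Z_R$, let $|y|_R$ be the distance from $y$ to $0$ on the cycle.

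> **Algorithm 2: Two-Server Private Selection**
>
> **Workers (Sharing, once).** For each $j$, worker $i$ sends a uniform $\xi_{ij}\in\mathbb Z_R$ to S1 and $q_j(x_i)-\xi_{ij}$ to S2.
>
> **Servers (Select$(w)$).**
> 1. Each server adds up its shares, and S1 also adds $w_j$. This gives $y_j^{(1)}+y_j^{(2)}\equiv c_j \pmod R$.
> 2. For $T=Lg,(L-1)g,\dots,0$, for $j=1,\dots,d$, and for $u=0,g,\dots,R-g$, run Probe$(t_1,t_2)$ with
> $$t_1=\kappa\big(|y^{(1)}_j-u|_R-g\big)_+,\qquad t_2=\kappa\big(|y^{(2)}_j-(T-u)|_R-g\big)_+ .$$
> 3. A server that raises an alarm, or is told of one, returns the current $j$ and idles for the rest of the call. If there is no alarm, it returns $1$.

We call a triple $(T,j,u)$ a *guess*. There are $M$ guesses.

### 3.3 Salient features

**Light workers.** A worker sends one classical message to each server. The same shares serve repeated calls to Select.

**No preprocessing.** The servers need no multiplication triples, and they handle one qubit at a time.

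**Only alarms are charged.** The privacy loss depends on the number of alarms that the honest server raises. It does not depend on the number of guesses.

## 4 Theoretical guarantees

### 4.1 Accuracy

We first show that Probe behaves like an AND gate.

**Lemma 1 (Probe).** *If $t_1=t_2=0$, Probe stays quiet with probability at most $e^{-r\sin^2\theta}$. If $\max(t_1,t_2)\ge\tau$, it raises an alarm with probability at most $\sin^2\theta+4re^{-2\tau}$.*

*Proof.* Let $K_1,K_2$ be the two quiet operators. Probe stays quiet with probability $\|(K_2K_1)^r|0\rangle\|^2$. If $t_1=t_2=0$, then $K_1=|0\rangle\langle0|$ and $K_2=|v\rangle\langle v|$, so this probability is $\cos^{4r-2}\theta\le e^{-r\sin^2\theta}$.

If $t_a\ge\tau$, then $\|K_a-I\|=1-\tanh t_a\le2e^{-2\tau}$. All factors are contractions, so replacing every $K_a$ by $I$ changes the vector by at most $2re^{-2\tau}$. What remains is $K_1^r|0\rangle=|0\rangle$ or $K_2^r|0\rangle$, and the latter has inner product $\cos\theta$ with $|v\rangle$. The norm is therefore at least $\cos\theta-2re^{-2\tau}$, and its square is at least $\cos^2\theta-4re^{-2\tau}$. ∎

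**Theorem 1 (Accuracy).** *If $n\ge4\tau/(\alpha\kappa)$, a call to Select has error at most $\alpha$ with probability at least $1-\beta$.*

*Proof.* The hypothesis implies $\alpha n\ge6$. Let $j^*$ have the largest score $c^*$. Round $c^*$ and $y^{(1)}_{j^*}\in[0,R)$ down to multiples $T^*$ and $u^*$ of $g$. Both rounding errors lie in $[0,g)$, and $y^{(2)}_{j^*}-(T^*-u^*)$ is congruent to their difference. Hence $t_1=t_2=0$ at the guess $(T^*,j^*,u^*)$.

Every earlier guess has $T\ge T^*$. Call such a guess *bad* if $c_j<c^*-\alpha n$. Since $T,c_j\in[0,R/2]$, a bad guess satisfies
$$|y_j^{(1)}-u|_R+|y_j^{(2)}-(T-u)|_R\ \ge\ |c_j-T|_R=T-c_j>\alpha n-g.$$
So $\max(t_1,t_2)\ge\kappa(\alpha n-3g)/2\ge\kappa\alpha n/4\ge\tau$.

The call fails only if a bad guess raises an alarm or $(T^*,j^*,u^*)$ stays quiet. By Lemma 1, this has probability at most $M(\sin^2\theta+4re^{-2\tau})+e^{-r\sin^2\theta}\le\beta$. ∎

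### 4.2 Privacy

Write the weak measurement as an isometry that records its outcome:
$$V_t=(I-\Pi+\tanh(t)\Pi)\otimes|\text{quiet}\rangle+\operatorname{sech}(t)\Pi\otimes|\text{alarm}\rangle .$$
The next identity shows that an adversary can tell nearby parameters apart only by risking an alarm. It is a reparametrized form of the calculation behind absorption bounds for semi-transparent objects [MM01, MMP01].

**Lemma 2 (Overlap).** $V_t^\dagger V_{t'}=I-\big(\cosh(t-t')-1\big)\operatorname{sech}(t)\operatorname{sech}(t')\,\Pi$.

*Proof.* We have $V_t^\dagger V_{t'}=I-(1-\tanh t\tanh t'-\operatorname{sech}t\operatorname{sech}t')\Pi$. Now substitute $1-\tanh t\tanh t'=\cosh(t-t')\operatorname{sech}t\operatorname{sech}t'$. ∎

The proofs of the remaining results are in Appendix A.

**Theorem 2 (Privacy).** *Consider Sharing followed by $m$ calls to Select, with offsets that may depend on earlier outputs. For every adversary and all $x,x'$,*
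$$F(\rho_x,\rho_{x'})\ge1-m(\cosh\kappa-1).$$
*With $\kappa=\sqrt{\varepsilon\delta/(4m)}$, the protocol is $(\varepsilon,\delta)$-private.*

**Corollary 1 (Selection and learning).** *There is an $(\varepsilon,\delta)$-private protocol for selection with error $\alpha$ and failure probability $\beta$ whenever*
$$n\ge\frac{8\tau}{\alpha\sqrt{\varepsilon\delta}}=O\Big(\frac{\log(d/\alpha\beta)}{\alpha\sqrt{\varepsilon\delta}}\Big).$$
*Every class of $d$ classifiers can be agnostically learned to excess error $\alpha$ from $O\big(\log(d/\beta)/\alpha^2+\log(d/\alpha\beta)/(\alpha\sqrt{\varepsilon\delta})\big)$ samples, with the same privacy and failure probability.*

### 4.3 Simulating a trusted curator

By Theorem 2, $m$ calls cost a factor of about $\sqrt m$ in samples. The servers can therefore run multiplicative weights [HR10, HLM12] and publish a synthetic distribution. With suitable queries, this distribution can stand in for the data of any private algorithm.

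**Theorem 3 (From one curator to two servers).** *Let $\gamma\in(0,1/10)$, and let $\mathcal A$ be a $(1,\gamma/k)$-differentially private algorithm on $\mathcal X^k$ with finitely many outputs. For every*
$$n\ge\mathrm{poly}(k,\log|\mathcal X|,1/\gamma)/\sqrt{\varepsilon\delta}$$
*there is an $(\varepsilon,\delta)$-private protocol with the following property. For every distribution $P$, its output on $n$ i.i.d. records from $P$ is within total variation distance $10\gamma$ of the output of $\mathcal A$ on $k$ i.i.d. records from $P$.*

For $\delta=n^{-c}$ with fixed $c<2$, the condition holds at polynomial $n$.

### 4.4 Optimality

Let $d=2^D\ge64$, and let records be labeled examples $z=(z',z'')\in\mathbb F_2^D\times\mathbb F_2$. For $s\in\mathbb F_2^D$ and a bias $b\in(0,1]$, define
$$\chi_s(z)=(-1)^{\langle s,z'\rangle+z''},\qquad P_s(z)=\frac{1+b\chi_s(z)}{2d}.$$
A protocol *identifies parities at bias $b$* if there are sets of outputs $E_s$ such that

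- every output lies in at most four of the sets, and
- for every $s$, the output on i.i.d. records from $P_s$ lies in $E_s$ with probability at least $2/3$.

An agnostic parity learner, proper or not, with excess error $\alpha\le1/4$ and confidence $2/3$ identifies parities at bias $4\alpha$. Indeed, the excess error of $h$ under $P_s$ is $\frac b2(1-\hat h(s))$, where $\hat h(s)=\mathbb E_{z'}(-1)^{h(z')+\langle s,z'\rangle}$. Take $E_s=\{h:\hat h(s)\ge1/2\}$ and apply Parseval's identity.

**Theorem 4 (Quantum lower bound).** *Every $(\varepsilon,\delta)$-private protocol that identifies parities at bias $b$ has*
$$n\ge\frac1{12\,b\sqrt{e^\varepsilon/d+2\delta}} .$$

In particular, $\delta=o(n^{-2})$ forces $n=\Omega(\sqrt d/\alpha)$ for agnostic learning.

Now let $n^*$ be the least number such that, for every $n\ge n^*$, some $(\varepsilon,\delta)$-private protocol selects among the coordinates of records in $\{0,1\}^d$ with error $\alpha$ and probability $9/10$.

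**Corollary 2 (Sample complexity of selection).** *If $\alpha\le1/5$ and $\min(d,\varepsilon/\delta)$ exceeds a universal constant, then*
$$n^*=\Omega\Big(\frac1\alpha\min\Big\{\frac{\sqrt d}{\varepsilon},\ \frac1{\sqrt{\varepsilon\delta}}\Big\}\Big).$$

This is tight up to logarithms of $d$, $1/\alpha$ and $1/\delta$. Corollary 1 attains the second term. The first is attained when each server adds Gaussian noise to its shares of the $d$ sums [Ste20].

To make the separation self-contained, we also record the classical counterpart of Theorem 4. It covers the interactive protocols that [CY23] does not.

**Proposition 1 (Classical baseline).** *Every classical $(\varepsilon,\delta)$-private protocol that identifies parities at bias $b$ has $n\ge1/\big(2b(e^\varepsilon/\sqrt d+\delta)\big)$.*

## 5 Analysis of overhead

Each worker sends $O(d\log n)$ bits. A call to Select uses at most $2Mr=O(d^2\log(1/\beta)/(\alpha^4\beta))$ sequential messages, each of one qubit and one bit. We have not optimized this count. Accuracy assumes a noiseless link. Privacy does not, because noise on the link can be attributed to the adversary. Theorem 3 concerns samples only, and its time and communication are exponential.

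## 6 Literature review

**Two-server aggregation.** The Sharing step is the additive scheme of Prio [CB17], He, Karimireddy and Jaggi [HKJ20], and Steinke [Ste20]. For nonlinear steps, [HKJ20] assumes precomputed Beaver triples and [Ste20] uses computationally secure protocols. Damgård et al. [DKN+23] obtain unconditional privacy for selection with at least three semi-honest servers, a minority of which may collude.

**Private selection.** Cheu and Ullman [CU21] prove $\Omega(\sqrt d)$ bounds for pan-private and robust shuffle protocols. Our lower bounds use their biased parities and, like them, change one worker at a time. Paying only for positive answers is the principle of the sparse vector technique [DNR+09]. Asi et al. [AFN+26] reduce selection to that technique by a descending sweep of thresholds, which we also use. They propose trusted hardware or garbled circuits for the comparisons.

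**Quantum protocols.** Probe is related to the one-qubit AND protocol of Jain, Radhakrishnan and Sen, described in [BGK+15], which alternates reflections about two nearby axes. We use measurements whose strength is controlled by a Lipschitz function of the data. This lets the absorption bounds of [MM01, MMP01] apply to the whole search against a malicious party. The advantage in [AK26] holds even for $\delta=0$, but only for honest parties. We do not treat their Hamming distance problem.

**Quantum attacks.** Attacks through Uhlmann's theorem are standard in impossibility proofs such as [Lo97]. The decoding step in Theorem 4 is that of Bernstein and Vazirani [BV97], as applied to protocols in [CDNT98].

## 7 Conclusion

With a quantum link and $\delta=n^{-c}$ for $1<c<2$, two non-colluding servers match a trusted curator on i.i.d. data up to polynomial sample overhead, even if one server is malicious and unbounded. Classical servers can need exponentially more samples. Our guarantee does not extend to negligible $\delta$ at polynomial sample size, and Theorem 4 shows that no protocol's does.

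# Appendix

## A Proofs

### A.1 Proof of Theorem 2 and Corollary 1

Fix the honest worker, the honest server and the adversary.

**Sharing.** Let $\omega$ consist of the honest worker's message to the corrupted server, together with the measured messages of the other workers to the honest server. The first part is uniform for every record, and the honest server sends nothing during Sharing. So the joint state of $\omega$ and the adversary is the same under $x$ and $x'$. By joint concavity (F2), it suffices to prove the fidelity bound for each fixed $\omega$.

Given $\omega$, the honest server's sums are constants. Under $x$ and $x'$ they differ by at most $1$ on the cycle in each coordinate. Let $h$ denote the server's classical history, that is, its own outcomes and the bits it has received. The history determines the offsets and whether the server is idle. At any step and any non-idle history $h$, the parameters under $x$ and $x'$ therefore satisfy $|t_h-t'_h|\le\kappa$.

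**Overlap.** Purify the adversary's state and all later operations, storing $h$ in a register. This gives two sequences of pure states, one for $x$ and one for $x'$, which start equal. Every step other than a weak measurement by the honest server applies the same isometry to both, and preserves their inner product.

A weak measurement by the honest server applies $V_{t_h}$ or $V_{t'_h}$, controlled on $h$. Let $\psi,\psi'$ be the two states before this step, and let $\psi_h,\psi'_h$ be their components with history $h$. By Lemma 2, the inner product changes by
$$-\sum_{h\text{ non-idle}}\big(\cosh(t_h-t_h')-1\big)\big\langle\operatorname{sech}(t_h)\Pi\psi_h,\ \operatorname{sech}(t_h')\Pi\psi_h'\big\rangle .$$
Over the same histories, $p=\sum_h\|\operatorname{sech}(t_h)\Pi\psi_h\|^2$ is the probability that the honest server raises an alarm at this step under $x$. Define $p'$ likewise under $x'$. By Cauchy–Schwarz, the change has modulus at most
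$$(\cosh\kappa-1)\sqrt{pp'}\le(\cosh\kappa-1)(p+p')/2.$$

The honest server raises at most one alarm per call, whatever the adversary does. Summed over all steps, $p$ and $p'$ thus each total at most $m$. The final inner product has modulus at least $1-m(\cosh\kappa-1)$, and (F1) gives the fidelity bound.

**From fidelity to privacy.** For the stated $\kappa\le1$ we have $m(\cosh\kappa-1)\le m\kappa^2=\varepsilon\delta/4$. Let $a=\operatorname{Tr}(E\rho_x)$ and $a'=\operatorname{Tr}(E\rho_{x'})$. By (F2),
$$(\sqrt a-\sqrt{a'})^2\le2-2F(\rho_x,\rho_{x'})\le\varepsilon\delta/2.$$
Hence
$$a\le\big(\sqrt{a'}+\sqrt{\varepsilon\delta/2}\big)^2\le(1+\varepsilon)a'+(1+1/\varepsilon)\varepsilon\delta/2\le e^\varepsilon a'+\delta .$$

For Corollary 1, combine Theorems 1 and 2 with $m=1$. For learning, let $q_j$ indicate that classifier $j$ labels the record correctly, and select with error $\alpha/2$ and failure probability $\beta/2$. By Hoeffding's inequality, all empirical errors are within $\alpha/4$ of the true errors with probability $1-\beta/2$. ∎

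### A.2 Proof of Theorem 3

Write $\mu(q)=\mathbb E_{x\sim\mu}q(x)$, and let $\hat P$ be the empirical distribution of the records. We may assume $|\mathcal X|\ge2$.

**Lemma 3 (Synthetic data).** *Let $\{q_1,\dots,q_d\}$ be closed under $q\mapsto1-q$, and let $m=\lceil\ln|\mathcal X|/\alpha^2\rceil$. Suppose $n\ge C\sqrt m\log(dm/\alpha\beta)/(\alpha\sqrt{\varepsilon\delta})$ for a universal constant $C$. Then an $(\varepsilon,\delta)$-private protocol outputs a distribution $\bar P$ with $\max_j|\bar P(q_j)-\hat P(q_j)|\le4\alpha$, with probability at least $1-\beta$.*

*Proof.* Start from the uniform distribution $\mu_1$. In round $l=1,\dots,m$, call Select with offsets $w_j=\lfloor n(1-\mu_l(q_j))\rfloor$ and failure probability $\beta/m$. If it returns the query $f_l$, set $\mu_{l+1}\propto\mu_le^{\alpha f_l}$. Output $\bar P=\frac1m\sum_{l\le m}\mu_l$. Privacy follows from Theorem 2.

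Let $\Delta_l=\max_j|\hat P(q_j)-\mu_l(q_j)|$. By Theorem 1, with probability $1-\beta$ every round satisfies
$$\hat P(f_l)-\mu_l(f_l)\ge\Delta_l-\alpha-1/n\ge\Delta_l-2\alpha.$$
Hoeffding's lemma then gives
$$\mathrm{KL}(\hat P\|\mu_l)-\mathrm{KL}(\hat P\|\mu_{l+1})=\alpha\hat P(f_l)-\ln\mu_l(e^{\alpha f_l})\ge\alpha(\Delta_l-2\alpha)-\alpha^2/8 .$$
The left sides sum to at most $\ln|\mathcal X|\le m\alpha^2$. So the average of the $\Delta_l$ is at most $4\alpha$, and convexity finishes the proof. ∎

Write $\mathcal A(\mu_1,\dots,\mu_k)$ for the output law on independent inputs with the given laws, and $\mathcal A(P)$ for $\mathcal A(P,\dots,P)$.

**A small cover.** Put $N=\lceil(k/\gamma)^2\rceil$. Let $\mathcal N$ be the set of laws $\mathcal A(\mu_1,\dots,\mu_k)$ in which each $\mu_l$ is the empirical distribution of $N$ points. Then $|\mathcal N|\le|\mathcal X|^{kN}$. We claim that every $\mathcal A(P)$ is within total variation distance $2\gamma$ of $\mathcal N$.

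Replace $P$ in one input slot at a time. With the other slots fixed, let $\nu_x$ be the output law when this slot holds $x$, and let $\nu=\mathbb E_{x\sim P}\nu_x$. By privacy of $\mathcal A$, the measure $\nu_x$ equals $\min(\nu_x,e\nu)$ plus a nonnegative remainder of mass at most $\gamma/k$.

Average $\nu_x$ over $N$ independent draws from $P$. At each output $o$, the average of the first part has standard deviation at most $e\nu(o)/(2\sqrt N)$. The expected total variation distance from $\nu$ is thus at most $e/(4\sqrt N)+\gamma/k\le2\gamma/k$. Fix a sample that attains this bound and move to the next slot. This proves the claim.

**The queries.** As in [Yat85], choose for each pair in $\mathcal N$ an event attaining their total variation distance. Call this family $\mathcal E$. By the claim, for all $P,P'$,
$$\mathrm{TV}(\mathcal A(P),\mathcal A(P'))\le8\gamma+\max_{E\in\mathcal E}|\mathcal A(P)(E)-\mathcal A(P')(E)| .\tag{1}$$
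For each $E\in\mathcal E$, each slot, and each fixing of the other $k-1$ inputs, let $f(x)$ be the probability that $\mathcal A$ lands in $E$ when the slot holds $x$. Our queries are the indicators of the sets $\{x:f(x)\ge f(x')\}$, for all such $f$ and all $x'\in\mathcal X$, together with their complements. Their number satisfies $d\le2k|\mathcal X|^{2kN+k}$.

Suppose $P$ and $P'$ agree within $\gamma/k$ on all queries. Since $f=\int_0^1\mathbf 1[f\ge y]\,dy$, they agree within $\gamma/k$ on every $f$. Changing one slot at a time bounds the maximum in (1) by $\gamma$.

**The protocol.** Apply Lemma 3 with $\alpha=\gamma/(8k)$ and $\beta=\gamma/2$. S1 then runs $\mathcal A$ on $k$ draws from $\bar P$, which is post-processing. Since $\log d=O(k^3\log|\mathcal X|/\gamma^2)$, the stated $n$ suffices for Lemma 3. By Hoeffding's inequality, it also makes $\hat P$ and $P$ agree within $\gamma/(2k)$ on all queries, with probability $1-\gamma/2$. So with probability $1-\gamma$, (1) gives $\mathrm{TV}(\mathcal A(\bar P),\mathcal A(P))\le9\gamma$. ∎

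### A.3 Proof of Theorem 4

Expectations over $s$ and $z$ are uniform. The $\chi_s$ are orthonormal and have mean zero. Let $\zeta=\sqrt{e^\varepsilon/d+2\delta}$.

We use privacy only through one consequence. Suppose the honest worker's record $z$ is uniform, and the adversary guesses it with a measurement $\{G_z\}$. Comparing with any fixed record $z_0$,
$$\Pr[\text{guess}=z]\le e^\varepsilon\,\mathbb E_z\operatorname{Tr}(G_z\rho_{z_0})+\delta\le\frac{e^\varepsilon}{2d}+\delta=\frac{\zeta^2}2 .\tag{2}$$

**Hybrids.** Replace each party's operations by isometries, with the party keeping the environment. This does not change what any other party sees. A worker whose record has law $\mu$ starts with a register in state $\sum_z\sqrt{\mu(z)}|z\rangle$ and acts controlled on it.

Let $\Psi$ be the final pure state when all records are uniform. Let $\Psi_s^i$ be the final state when workers $1,\dots,i$ have law $P_s$ and the rest are uniform. Let $A_i$ be the registers of S1 and workers $i+1,\dots,n$, and define
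$$F_i(s)=F\big(\Psi|_{A_i},\ \Psi^i_s|_{A_i}\big).$$
Then $F_0(s)=1$. Let $p_s$ be the probability of $E_s$ on uniform records, so that $\sum_sp_s\le4$. Measuring whether the output lies in $E_s$ gives $F_n(s)\le\sqrt{p_s}+\sqrt{1/3}$. Hence
$$\mathbb E_sF_n(s)\le\sqrt{4/d}+\sqrt{1/3}<5/6.$$
It remains to prove that for every $i$,
$$\mathbb E_sF_i(s)\ge\mathbb E_sF_{i-1}(s)-2b\zeta,\tag{3}$$
since this gives $2b\zeta n\ge1/6$.

Fix $i$, and let $\Theta_s$ be the final state when only worker $i$ has law $P_s$. Separating the record register of worker $i$, we can write
$$\Psi=\sum_z\frac{|z\rangle\phi_z}{\sqrt{2d}},\qquad \Theta_s=\sum_z\sqrt{P_s(z)}\,|z\rangle\phi_z,$$
$$\Psi_s^{i-1}=\sum_z\frac{|z\rangle\phi_{z,s}}{\sqrt{2d}},\qquad \Psi^i_s=\sum_z\sqrt{P_s(z)}\,|z\rangle\phi_{z,s},$$
with unit vectors $\phi_z$ and $\phi_{z,s}$. Note that $\phi_z$ does not depend on $s$.

**An attack by S2.** By (F1), there is a unitary $W_s$ on the registers of S2 and workers $1,\dots,i-1$ with $\langle\Psi|W_s|\Psi_s^{i-1}\rangle=F_{i-1}(s)$. Therefore
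$$\langle\Theta_s|W_s|\Psi_s^i\rangle=F_{i-1}(s)+b\lambda_s,\qquad\text{where }\lambda_s=\mathbb E_z\,\chi_s(z)\langle\phi_z|W_s|\phi_{z,s}\rangle .$$
Since $W_s$ acts outside $A_i$, (F1) gives
$$F(\Theta_s|_{A_i},\Psi_s^i|_{A_i})\ge F_{i-1}(s)-b|\lambda_s| .\tag{4}$$

To bound $\lambda_s$, choose phases $\eta_s$ with $\eta_s\lambda_s=|\lambda_s|$. An adversary controlling S2 and all workers other than $i$ proceeds as follows.

1. It prepares a control register in state $d^{-1/2}\sum_s\eta_s|s\rangle$.
2. Controlled on $s$, it initializes workers $1,\dots,i-1$ with law $P_s$. It initializes workers $i+1,\dots,n$ with the uniform law.
3. It runs the purified protocol and then applies $W_s$, controlled on $s$.
4. It measures the control register with $G_y=\frac12|e_y\rangle\langle e_y|$, where $|e_y\rangle=d^{-1/2}\sum_s\chi_s(y)|s\rangle$.

Orthonormality gives $\sum_yG_y=I$. If worker $i$ holds $z$, the guess is correct with probability
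$$\tfrac12\big\|\mathbb E_s\,\eta_s\chi_s(z)W_s\phi_{z,s}\big\|^2\ \ge\ \tfrac12\big|\mathbb E_s\,\eta_s\chi_s(z)\langle\phi_z|W_s|\phi_{z,s}\rangle\big|^2 .$$
By Jensen's inequality, the average over $z$ is at least $\frac12(\mathbb E_s|\lambda_s|)^2$. Now (2) gives
$$\mathbb E_s|\lambda_s|\le\zeta .\tag{5}$$

**An attack by S1.** Let $\sigma_z=\phi_z|_{A_i}$ and $\sigma=\mathbb E_z\sigma_z=\Psi|_{A_i}$. An adversary controlling S1 and all workers other than $i$ obtains $\sigma_z$ by running the purified protocol on uniform records. It then applies the pretty good measurement [HW94],
$$G_y=\sigma^{-1/2}\sigma_y\sigma^{-1/2}/(2d),$$
with inverses taken on the support of $\sigma$.

Put $X_z=\sigma^{-1/4}\sigma_z\sigma^{-1/4}$ and $\hat X_s=\mathbb E_z\chi_s(z)X_z$. The guess is correct with probability $\mathbb E_z\|X_z\|_2^2/(2d)$, where $\|\cdot\|_2$ is the Frobenius norm. By Bessel's inequality and (2),
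$$\sum_s\|\hat X_s\|_2^2\le\mathbb E_z\|X_z\|_2^2\le d\zeta^2,\qquad\text{so}\qquad\mathbb E_s\|\hat X_s\|_2\le\zeta .\tag{6}$$

Next, $\Theta_s|_{A_i}=\sigma+b\,\mathbb E_z\chi_s(z)\sigma_z$, and $\operatorname{Tr}(\sigma^{1/2}\hat X_s)=\mathbb E_z\chi_s(z)=0$. By (F4),
$$F(\sigma,\Theta_s|_{A_i})^{-2}\le\|\sigma^{1/2}+b\hat X_s\|_2^2=1+b^2\|\hat X_s\|_2^2 .$$
Since $(1+y)^{-1/2}\ge1-y/2$ for $y\ge0$, we get $2-2F(\sigma,\Theta_s|_{A_i})\le b^2\|\hat X_s\|_2^2$. Combining this with (4) through (F3),
$$F_i(s)\ge F_{i-1}(s)-b|\lambda_s|-b\|\hat X_s\|_2 .$$
Averaging over $s$ and using (5) and (6) proves (3). ∎

### A.4 Proof of Corollary 2

Let $d'$ be the largest power of two that is at most $\min(d,\varepsilon/\delta)$. Set
$$n'=\lfloor\sqrt{d'}/35\rfloor,\qquad \ell=\lfloor1/\varepsilon\rfloor,\qquad n=\lfloor\ell n'/(5\alpha)\rfloor\ge\ell n'.$$
This $n$ has the claimed order. Suppose that a selection protocol exists for $n$ workers.

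We build a protocol for $n'$ workers that identifies one of $d'$ parities at bias $1$. A worker with record $z$ plays $\ell$ virtual workers. Each of them holds the vector $\big((1+\chi_s(z))/2\big)_s$, padded with zeros. S1 plays the remaining virtual workers with zero vectors. Changing the $\ell$ virtual records one at a time shows that the new protocol is $(1,e\ell\delta)$-private, and $e\ell\delta\le e/d'$.

Under $P_s$, coordinate $s$ has score $\ell n'$. By Hoeffding's inequality, every other score is at most $\frac34\ell n'$, except with probability $d'e^{-n'/8}$. Since $\alpha n\le\ell n'/5$, the output is $s$ with probability at least $2/3$ once $d'$ is large. Theorem 4 then gives $n'\ge\sqrt{d'}/(12\sqrt{3e})>\sqrt{d'}/35$, a contradiction. ∎

### A.5 Proof of Proposition 1

Let $\zeta'=e^\varepsilon/\sqrt d+\delta$.

**One worker.** Let $z\mapsto p_z$ be an $(\varepsilon,\delta)$-private classical channel. Put $p=\mathbb E_zp_z$, $\hat p_s=\mathbb E_z\chi_s(z)p_z$, and $B_z(o)=\mathbb E_s\chi_s(z)\operatorname{sign}\hat p_s(o)$. Then $|B_z(o)|\le1$ and $\mathbb E_zB_z(o)^2\le1/d$. By privacy,
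$$\mathbb E_s\|\hat p_s\|_1=\mathbb E_z\mathbb E_{o\sim p_z}B_z(o)\le e^\varepsilon\,\mathbb E_{o\sim p}\mathbb E_z|B_z(o)|+\delta\le\zeta' .$$
So changing the input law from uniform to $P_s$ moves the output by at most $b\zeta'/2$ in total variation, on average over $s$.

**Hybrids.** Use the hybrids of A.3, with the view of $A_i$ consisting of its records, coins and messages. Let $\Delta_i(s)$ be the total variation distance that replaces $F_i(s)$. Then $\Delta_0=0$ and $\mathbb E_s\Delta_n(s)\ge2/3-4/d>1/2$.

Fix $i$ and $s$, and consider the messages between $A_{i-1}$ and the other parties. Let $\pi_{\mu\nu}$ be the law of this transcript. Here $\mu=1$ means that worker $i$ has law $P_s$, and $\nu=1$ means that workers $1,\dots,i-1$ do. All other records are uniform.

By the rectangle property of classical protocols, $\pi_{\mu\nu}=f_\mu h_\nu$ for nonnegative functions $f_\mu,h_\nu$ of the transcript. Given the transcript, the law of the view of $A_{i-1}$ does not depend on $\nu$. So changing $\nu$ moves that view by exactly $\mathrm{TV}(\pi_{\mu0},\pi_{\mu1})$. Moreover,
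$$\mathrm{TV}(\pi_{10},\pi_{11})=\sum f_1(h_0-h_1)_+\le\sum f_0(h_0-h_1)_++\sum(f_1-f_0)_+h_0=\Delta_{i-1}(s)+\mathrm{TV}(\pi_{00},\pi_{10}).$$

By the triangle inequality, $\Delta_i(s)-\Delta_{i-1}(s)$ is at most the sum of two terms. One is $\mathrm{TV}(\pi_{00},\pi_{10})$, and this transcript is seen by the coalition containing S2. The other is the distance between the views of $A_i$ in the cases $00$ and $10$. Each term changes only the law of worker $i$, through a private channel that does not depend on $s$. The one-worker bound gives $\mathbb E_s\Delta_i\le\mathbb E_s\Delta_{i-1}+b\zeta'$. Hence $nb\zeta'\ge1/2$. ∎

## B Notes on fidelity

Facts (F1) and (F2) can be found in [Wat18, Chapter 3].

- **(F1) Uhlmann's theorem.** For pure states $\psi,\phi$ on registers $AB$, we have $F(\psi|_A,\phi|_A)=\max_W|\langle\psi|W|\phi\rangle|$, where $W$ ranges over unitaries on $B$.
- **(F2)** $F$ is jointly concave and does not decrease under channels, including measurements. For distributions, $F(p,p')=\sum_o\sqrt{p(o)p'(o)}$.
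- **(F3)** $F(\rho,\sigma)\ge F(\rho',\sigma)-\sqrt{2-2F(\rho,\rho')}$. To see this, fix a purification of $\rho'$ and choose the closest purifications of $\rho$ and $\sigma$ by (F1). Those of $\rho$ and $\rho'$ are at distance $\sqrt{2-2F(\rho,\rho')}$.
- **(F4)** If the support of $\rho$ lies in that of $\sigma$, then $F(\rho,\sigma)^{-2}\le\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\|_2^2$. This is monotonicity of the sandwiched Rényi divergence in its order [MDS+13], applied to the orders $1/2$ and $2$.
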